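# Limits of Fast Construction of Partitioned Learned Bloom Filters from Comparisons and Rounded Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A partitioned learned Bloom filter (PLBF) groups $N$ score segments into $k$ regions by dynamic programming. Sato and Matsui accelerate this step with monotone maxima (*fast PLBF++*) and with SMAWK (*fast PLBF#*). Both methods are exact when the ratio of keys to non-keys increases with the score. Otherwise, fast PLBF++ wastes $O(k\delta_{\max})$ bits per key, where $\delta_{\max}$ depends on the instance. They ask whether an instance-independent guarantee exists, and whether fast PLBF# has an analogous guarantee. We answer both questions in the setting of their memory bound, where every backup filter has a false positive rate below one.

First, a construction whose matrix search only compares entries within rows, and touches $o((N-k)^2)$ of them, can use arbitrarily many times the optimal memory. For $k=3$, a single descent in the ratio suffices.

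Second, consider algorithms that see only interval costs rounded to a fixed precision. With $T$ queries, where $Nk\log N\lesssim T\lesssim N^2$, the best possible coefficient of $\delta_{\max}$ is $\Theta(\min\{k,N^2/T\})$.

Third, fast PLBF# can waste $\Omega(\delta_{\max}\log N)$ bits per key already for $k=3$. We bound its error by a larger instance-specific measure, and the same example attains this bound up to a constant.

The last two results take $N$ to be a power of two. The query lower bounds do not cover algorithms that read the score histograms directly.

## 1 Introduction

A Bloom filter [2] answers membership queries in little space, at the price of a false positive rate (FPR). Learned Bloom filters [9] save further space by consulting a classifier. PLBF [14] cuts the classifier's score range into $N$ segments, groups them into $k$ regions, and gives each region its own backup filter.

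Sato and Matsui [11, 12] showed how to find the regions quickly. Their *fast PLBF* takes $O(N^2k)$ time, because each layer of a dynamic program (DP) scans a matrix for its row maxima. Fast PLBF++ and fast PLBF# inspect only $O(N\log N)$ and $O(N)$ entries per layer, respectively. Both are exact on *ideal* distributions, in which the ratio of keys to non-keys never decreases.

Empirical distributions are rarely ideal. For this case, [12] bounds the error of fast PLBF++ by $(k-1)\delta_{\max}$, where $\delta_{\max}$ measures violations of the Monge inequality. It leaves two questions open. Is there a guarantee that does not depend on the instance? Is there an analogous guarantee for fast PLBF#?

General lower bounds for matrix search do not settle these questions. In an arbitrary matrix, one can raise a single entry and leave the others unchanged. A PLBF matrix has about $N^2/2$ finite entries but only $2N$ parameters, and changing one segment can change quadratically many entries. We show that an optimum can nevertheless be hidden in the matrix of an actual score distribution. Our results are as follows (Table 1).

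1. **No instance-independent approximation ratio exists for comparison-based search** (Theorem 1). For $k=o(N)$, a deterministic routine that compares entries within rows must touch almost every finite entry to achieve any bounded ratio. Fast PLBF++ and fast PLBF# therefore have unbounded ratio and unbounded additive error.

2. **The guarantee of fast PLBF++ is optimal for rounded-cost queries** (Theorems 2 and 3). With $o(N^2/k)$ queries, the coefficient of $\delta_{\max}$ is at least $(1-o(1))\lfloor (k-1)/2\rfloor$. For $k=3$, this matches fast PLBF++ including the constant. We also determine the trade-off for larger query budgets.

3. **Fast PLBF# needs a different guarantee** (Theorems 4 and 5). Its error is at most $2(k-2)\delta_{\mathrm{sum}}$, where $\delta_{\mathrm{sum}}$ adds the violations over a whole recursion tree and $\delta_{\max}$ adds them along one path. Replacing $\delta_{\mathrm{sum}}$ by $\delta_{\max}$ fails by a factor $\Omega(\log N)$.

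**Table 1.** Results for non-ideal distributions when all backup FPRs are below one. The last two rows assume that $N$ is a power of two.

| Question | Sato and Matsui [12] | This paper |
|---|---|---|
| Instance-independent ratio | Open | Impossible with within-row comparisons on $o((N-k)^2)$ entries |
| Coefficient of $\delta_{\max}$ | At most $k-1$ | $\Theta(\min\{k,N^2/T\})$ with $T$ rounded-cost queries, for $Nk\log N\lesssim T\lesssim N^2$ |
| Error of fast PLBF# | Open | At most $2(k-2)\delta_{\mathrm{sum}}$; for $k=3$, can be $\Omega(\delta_{\mathrm{sum}})$ and $\Omega(\delta_{\max}\log N)$ |

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 states the results, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Learned Bloom Filter

Kraska et al. [9] combined a classifier with one backup filter. Mitzenmacher [10] added a filter in front of the classifier. Ada-BF [5] and PLBF [14] let the FPR vary with the score.

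The closest work to ours is [11, 12]. Its evidence on how badly the fast methods can behave is experimental: on heavily shuffled distributions, their FPR was up to 1.85 times that of PLBF. We know of no earlier worst-case lower bound for these methods.

### 2.2 Matrix Search and Segmentation

Monotone maxima and SMAWK are due to Aggarwal et al. [1]. For Monge costs, Chi and Lian [4] recently obtained an optimal $k$-link path in $O(N\log N)$ time. Chen [3] gives exact algorithms for costs with few violated Monge inequalities, provided that the violations are listed in the input. In our setting their locations are unknown.

The approximation schemes of Guha et al. [6] and Tatti [13] give relative guarantees for monotone segmentation penalties. They use numerical cost values, so Theorem 1 does not apply to them. Theorem 2 concerns additive error and is consistent with their guarantees.

Planting one optimum while preserving the order of the other candidates is a known way to defeat comparison algorithms. Karger et al. [8] use it for shortest paths, and Kane et al. [7] use it for halfspaces. Our contribution in Theorem 1 is to achieve this with PLBF costs.

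## 3 Preliminaries

### 3.1 Partitioned Learned Bloom Filter

A *distribution* consists of key masses $g_1,\dots,g_N>0$ and non-key masses $h_1,\dots,h_N>0$, each summing to one. A *descent* is an index $u$ with $g_u/h_u>g_{u+1}/h_{u+1}$. A distribution without descents is *ideal*.

The interval $(i,p]$ consists of segments $i+1,\dots,p$. If its masses are $G$ and $H$, its *ratio* and *cost* are
$$r(i,p)=G/H,\qquad d(i,p)=\phi(G,H):=G\log(G/H).$$
Logarithms are binary unless written $\ln$. Our $d(i,p)$ is $d_{\mathrm{KL}}(i+1,p)$ in [12].

A *partition* $\pi$ has cuts $0=t_0<\dots<t_k=N$ and value $V(\pi)=\sum_q d(t_{q-1},t_q)$. Its *error* is $\max_{\pi'}V(\pi')-V(\pi)$.

Throughout, the target FPR satisfies
$$F<\min_u h_u/g_u. \tag{1}$$
A region of ratio $r$ then has optimal FPR $Fr<1$. The backup filters use $c\,\mu(\pi)$ bits per key [12, 14], where $c$ depends on the filter type and
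$$\mu(\pi)=\log(1/F)-V(\pi).$$
Thus the error is the excess memory per key, up to the factor $c$. We write $\mu^*=\min_\pi\mu(\pi)$. Fast PLBF attains $\mu^*$.

### 3.2 Matrix Problem

A *layered construction* sets $D_1[p]=d(0,p)$ for $p\ge1$, and $D_q[0]=-\infty$ for $q\geq1$. For $q=2,\dots,k-1$, it considers the matrix with rows $1,\dots,N-1$, columns $0,\dots,N-2$, and entries
$$A_{p,i}=\begin{cases}D_{q-1}[i]+d(i,p)&(i<p),\\-\infty&(i\ge p).\end{cases}$$
A search routine selects a column $J(p)$ in each row, and $D_q[p]=A_{p,J(p)}$. Finally, the construction maximizes $D_{k-1}[p]+d(p,N)$ over $p$ and traces the selected columns backward.

The routine has *row error* at most $E$ if $A_{p,J(p)}\ge\max_i A_{p,i}-E$ for every $p$. Induction along an optimal partition then bounds the final error by $(k-2)E$.

Whenever we use the recursion of the two fast routines or the measures in Section 3.3, we assume $N=2^n$. For $0\le\ell<n$, let $\mathcal R_\ell$ be the set of rows divisible by $2^\ell$, and let $\mathcal R_n=\varnothing$. For $p\in\mathcal R_\ell\setminus\mathcal R_{\ell+1}$, put $p^\pm=p\pm2^\ell$. We use the standard form of SMAWK, which has two phases.

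**Reduction.** Let $\mathcal C_{-1}$ contain all columns. For $\ell=0,\dots,n-1$, scan $\mathcal C_{\ell-1}$ from left to right, using a stack whose slots correspond in order to the rows of $\mathcal R_\ell$. An incoming column pops the top column as long as it is strictly larger in the row of the top slot. It is then pushed if a slot is free, and discarded otherwise. The final stack is $\mathcal C_\ell$.

**Interpolation.** Put $J(0)=0$ and $J(N)=N-2$. For $\ell=n-1,\dots,0$ and $p\in\mathcal R_\ell\setminus\mathcal R_{\ell+1}$, let $J(p)$ be the leftmost maximizer of row $p$ in $\mathcal C_\ell\cap[J(p^-),J(p^+)]$.

Monotone maxima is the interpolation phase alone, with every $\mathcal C_\ell$ containing all columns.

### 3.3 Measures of Non-Ideality

For $0<p<p'<N$, let
$$\Delta(p,p')=\max_{0\le i\le i'<p}\bigl(d(i,p')+d(i',p)-d(i,p)-d(i',p')\bigr)\ge0 .$$
Put $\Delta(0,\cdot)=\Delta(\cdot,N)=0$. For rows $p<p'<p''$, the definition gives
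$$\Delta(p,p'')\le\Delta(p,p')+\Delta(p',p''). \tag{2}$$
Following [12], define $\delta(0)=\delta(N)=0$ and
$$\delta(p)=\max\{\delta(p^-)+\Delta(p^-,p),\ \delta(p^+)+\Delta(p,p^+)\},\qquad\delta_{\max}=\max_p\delta(p).$$
Thus $\delta(p)$ is a sum of $\Delta$-values along a chain that starts at $p$, visits rows divisible by increasing powers of two, and ends at $0$ or $N$.

The proof of [12, Theorem 3] shows that monotone maxima has row error at most $\delta_{\max}$. The argument works for any cost function, and we include it in Appendix C. Since the first layer is exact, fast PLBF++ has error at most $(k-2)\delta_{\max}$.

We also need the following identity. Let $X,Y,Z$ be the mass vectors of $(i,i']$, $(i',p]$ and $(p,p']$. The expression maximized in $\Delta$ is
$$\Phi(X,Y,Z)=\phi(X+Y+Z)+\phi(Y)-\phi(X+Y)-\phi(Y+Z).$$
Integrating the Hessian of $\phi$ gives
$$\Phi(X,Y,Z)=\log e\int_0^1\!\!\int_0^1\frac{(X_g-rX_h)(Z_g-rZ_h)}{G}\,ds\,dt, \tag{3}$$
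where $(G,H)=Y+sX+tZ$ and $r=G/H$. Hence $\Phi\le0$ if $r(X)\le r(Y)\le r(Z)$, as in [12, Lemma 1]. If both inequalities are strict, then $\Phi<0$.

## 4 Limits of Fast Construction Methods

We first consider routines that compare entries exactly, and then algorithms that read costs to a fixed precision. Finally, we analyze SMAWK itself.

### 4.1 Comparison-Based Construction

A layered construction is *comparison-based with $T$ probes* if, in layer $2$, its routine accesses the distribution only through three-way comparisons between entries of the same row, and at most $T$ distinct entries take part. The routine may be adaptive and randomized. The later layers are unrestricted.

**Theorem 1.** *Let $k\ge3$, $N\ge k+2$ and $R\ge1$. There are a family of $\binom{N-k}{2}$ distributions and a target $F$ satisfying (1) for all of them, with $\log(1/F)=O(k^2R^2\log(NR))$, such that the following holds. On a uniformly random member, every comparison-based construction with $T$ probes returns a partition with*
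$$\mu(\pi)<R(\mu^*+1)$$
*with probability at most $(T+N)/\binom{N-k}{2}$. For $k=3$, every member has exactly one descent and only four distinct ratios.*

The proof is in Appendix A. In the hard distributions, every partition except one is far from optimal. That partition uses one particular entry of the layer-2 matrix, and comparisons among the other entries reveal nothing about its position.

Fast PLBF++ and fast PLBF# are deterministic and make $O(N\log N)$ probes. This answers the first question of [12].

**Corollary 1.** *There is an absolute constant $N_0$ with the following property. For all $k\ge3$, $N\ge\max\{2k,N_0\}$ and $R\ge1$, there are a distribution and a target FPR for which both fast PLBF++ and fast PLBF# use at least $R$ times the backup memory of fast PLBF, plus $cR$ bits per key.*

### 4.2 Construction from Rounded Costs

Fix a precision $\tau>0$. A *rounded-cost algorithm* accesses the distribution only by querying intervals $(i,p]$. Each query returns $d(i,p)$ rounded to the nearest multiple of $\tau$. The algorithm may be adaptive and randomized, may perform any computation, and need not be layered.

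**Theorem 2.** *Let $N$ be a power of two, $3\le k\le N/4$ and $T\ge N$. Let $m$ be an integer with $1\le m\le(k-1)/2$, let $\lambda$ be a positive multiple of $\tau$, and let $\xi>0$. There is a finite family of distributions with $\delta_{\max}\le\lambda+\xi$ such that, on a uniformly random member, every rounded-cost algorithm with $T$ queries has expected error at least*
$$m\lambda\left(1-\frac{32\sqrt{mT}}{N}\right)-\xi .$$

The proof is in Appendix B. It makes the costs of all intervals ending before $N$ almost equal, except for $m$ hidden intervals whose costs are twice as large.

If $kT=o(N^2)$, we can take $m=\lfloor(k-1)/2\rfloor$. The coefficient $k-2$ of fast PLBF++ is then optimal within a factor $2+o(1)$, and within $1+o(1)$ for $k=3$. Larger budgets do help.

**Theorem 3.** *Let $N$ be a power of two and $k\ge3$. For every integer $b\ge1$, a deterministic rounded-cost algorithm makes $Nb+O(Nk\log N)$ queries and has error at most*
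$$\min\{k-2,\,N/b\}\,\delta_{\max}+O(k\tau\log N).$$

*Proof.* Query all intervals of length at most $b$ once, and run the layered construction on the rounded costs. In each layer, run monotone maxima to completion. Then replace each $J(p)$ by the best column among $J(p)$ and the columns in $[p-b,p-1]$.

Rounding increases each $\Delta$ by at most $2\tau$, so the row error is at most $\delta_{\max}+2\tau\log N$. Follow an optimal partition through the layers. Nothing is lost at its first region, its last region, or any region of length at most $b$. There are at most $\min\{k-2,N/b\}$ other regions. Finally, rounding changes the value of any partition by at most $k\tau/2$. ∎

**Corollary 2.** *There is an absolute constant $C$ with the following property. Let $N$ be a power of two, $k\ge3$, and $CNk\log N\le T\le N^2/4096$. The best coefficient $\gamma$ for which $T$ rounded-cost queries guarantee expected error $\gamma\delta_{\max}+O(k\tau\log N)$ is $\Theta(\min\{k,N^2/T\})$.*

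*Proof.* For the upper bound, use Theorem 3 with $b=\lfloor T/(2N)\rfloor$. For the lower bound, use Theorem 2 with
$$m=\min\{\lfloor(k-1)/2\rfloor,\ \lfloor N^2/(4096T)\rfloor\}.$$
The expected error is at least $m\lambda/2-\xi$. Letting $\lambda\to\infty$ gives $\gamma\ge m/2$. ∎

### 4.3 Fast PLBF#

The measure $\delta_{\max}$ follows one chain of rows. A reduction step of SMAWK can propagate errors across a whole level, so we define
$$\Gamma_\ell=\sum_{p\in\mathcal R_\ell}\Delta(p,p+2^\ell),\qquad\delta_{\mathrm{sum}}=\sum_{\ell=0}^{n-1}\Gamma_\ell .$$
A chain uses at most one pair of rows from each level, so $\delta_{\max}\le\delta_{\mathrm{sum}}$. Both measures vanish on ideal distributions.

**Theorem 4.** *Let $N$ be a power of two and $k\ge3$. On every distribution, fast PLBF# has error at most*
$$(k-2)(\delta_{\max}+\delta_{\mathrm{sum}})\le2(k-2)\delta_{\mathrm{sum}}.$$

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For every $N=2^n$ with $n\ge12$, there is a distribution with exactly one descent on which fast PLBF# with $k=3$ has positive error at least*
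$$c_0\max\{\delta_{\max}\log N,\ \delta_{\mathrm{sum}}\}.$$

The proofs are in Appendices C and D. Together, the theorems answer the second question of [12]. Fast PLBF# has an instance-specific guarantee, but no guarantee of the form $f(k)\,\delta_{\max}$.

The example exploits the same small violation repeatedly. Its useful columns form a left group and a right group. Successive reduction steps alternately delete the best remaining column on the right and the best remaining block on the left. The loss grows with the number of levels, while $\delta_{\max}$ does not.

## 5 Discussion

**On the access models.** Theorems 1 and 2 are unconditional query bounds. They limit what can be gained by substituting another routine that uses only within-row comparisons or rounded costs. They are not time lower bounds for algorithms that read $g$ and $h$. A subquadratic exact construction must use more information than either model provides.

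**On the hard distributions.** The examples are worst cases and do not contradict the experiments in [12]. In Theorem 1, $F$ and all masses are at least $N^{-O(1)}$ for fixed $k$ and $R$, but the exponent is large. Theorem 2 uses doubly exponentially small non-key masses, so (1) requires an equally small $F$. Theorem 5 concerns error relative to $\delta_{\max}$, and its absolute error is small.

**On the remaining gaps.** We do not close the factor of about two between $\lfloor(k-1)/2\rfloor$ and $k-2$. We also do not know whether the error of fast PLBF# can grow faster than $k\delta_{\max}\log N$.

## 6 Conclusion

A single descent in the score distribution forces within-row comparison search to inspect almost the whole matrix to obtain a bounded approximation ratio. Among rounded-cost algorithms with $o(N^2/k)$ queries, the guarantee of fast PLBF++ is optimal up to a constant. Fast PLBF# also has an instance-specific guarantee, but it requires a larger measure of non-ideality.

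## Appendix A. Proof for Theorem 1

**The family.** Put $\varepsilon=1/(20R)$ and $N'=N-k+3$. The members are indexed by the pairs $(x,y)$ with $x\ge2$ and $x+2\le y\le N'-1$. There are $\binom{N-k}{2}$ such pairs.

Each segment has a *height* $s_u$ and a *width* $w_u$. For $u<N'$, let
$$s_u=\begin{cases}0&(u=1),\\1-\varepsilon&(2\le u\le x),\\1&(x<u\le y),\\2/3&(y<u<N'),\end{cases}\qquad
w_u=\begin{cases}3\varepsilon^2&(u=x),\\2\varepsilon&(u=x+1),\\1&(u=y),\\\varepsilon^2/N&(\text{otherwise}).\end{cases}$$
The $k-2$ segments $N',\dots,N$ alternate between *pits* and *towers*, starting with a pit. A pit has height $2/3$ and width $\varepsilon^2/k$. A tower has height $1$ and width $4$.

The total width $W\le2k$ does not depend on $(x,y)$. Define
$$\Lambda=\log\frac{WN}{\varepsilon^2},\qquad L=\frac{10k^2\Lambda}{\varepsilon^2},\qquad F=2^{-L},\qquad g_u=\frac{w_u}{W},\qquad h_u=\frac{g_u2^{-Ls_u}}{\zeta},$$
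where $\zeta$ normalizes $h$. Since $s_1=0$, we have $2^{-\Lambda}\le\zeta<1$. The segment ratios are $\zeta2^{Ls_u}$. This proves (1) and the statement about $k=3$.

**Costs and areas.** The height $s$ of an interval is the least height of its segments. Its *area* is $s$ times its total width. Let $\omega\ge2^{-\Lambda}$ be the fraction of its width that has height $s$. Then its ratio $r$ satisfies
$$\zeta2^{Ls}\le r\le\zeta2^{Ls}/\omega,\qquad\text{so}\qquad|\log r-Ls|\le\Lambda. \tag{4}$$
For disjoint intervals, it follows that
$$\Bigl|\frac WL\sum d-\sum\text{area}\Bigr|\le\frac{W\Lambda}{L}\le\frac{\varepsilon^2}{15}. \tag{5}$$

**Only one partition is good.** The *deficit* of a partition is $W$ minus its total area. By (5), it differs from $W\mu/L$ by at most $\varepsilon^2/15$.

Let $\pi^*$ have the $k-1$ internal cuts $x,y,N',\dots,N-1$. Only segment $x$, the pits, and the segments of width $\varepsilon^2/N$ contribute to its deficit. That deficit is therefore at most $5\varepsilon^2$. Since $\Lambda\ge1$, we obtain
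$$\mu^*+1\le6\varepsilon^2L/W .$$

Now suppose that a partition has deficit below $\varepsilon$. Segment $y$ must lie in a region of height $1$, which has the form $(i,y]$ with $i\ge x$. Every tower must form a region by itself, which forces the cuts $N',\dots,N-1$. These account for all the cuts, so the first region is $(0,i]$ and has height zero. If $i>x$, segment $x+1$ contributes $2\varepsilon$ to the deficit. Hence $i=x$, and the partition is $\pi^*$.

Every other partition thus satisfies
$$\mu\ge\frac{\varepsilon L}{2W}=\frac{10R\varepsilon^2L}{W}\ge R(\mu^*+1).$$
A layered construction can output $\pi^*$ only if $J(y)=x$ in layer $2$.

**The comparisons hide $(y,x)$.** The finite entries of layer $2$ are $A_{p,i}=d(0,i)+d(i,p)$ for $1\le i<p$. The first of these two intervals always has area zero.

Fix $1\le i<p-1$. Let $X=(g,h)$ be segment $i+1$, and let $Y=(i+1,p]$. The inequality $\log(1+t)\le2t$ for $t\geq 0$ gives
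$$d(i,p)-d(i+1,p)\ge g\Bigl(\log r(i,p)-2\frac{r(Y)}{r(X)}\Bigr),$$
$$d(0,i+1)-d(0,i)\le g\bigl(\log r(0,i+1)+2\bigr).$$
Together with (4), these imply
$$A_{p,i}-A_{p,i+1}\ge g\Bigl(\frac{2L}{3}-2\Lambda-2-2\frac{r(Y)}{r(X)}\Bigr). \tag{6}$$

If $X$ is higher than $Y$, then $r(Y)/r(X)\le2^{\Lambda-\varepsilon L}\le1$. If their heights are equal, then either $Y$ has constant height, or its lowest segments include segment $x$ or a pit. In this case (4) gives $r(Y)/r(X)\le2k^2/\varepsilon^2$. In both cases, (6) is positive.

There are only two situations in which $X$ is lower than $Y$.

*Case 1: $X$ is segment $x$ and $x<p\le y$.* If $p<y$, the width of $(x,p]$ is at most $2\varepsilon+\varepsilon^2$. The area of $(x-1,p]$ then exceeds that of $(x,p]$ by at least
$$3\varepsilon^2(1-\varepsilon)-\varepsilon(2\varepsilon+\varepsilon^2)\ge0.8\,\varepsilon^2 .$$
By (5), $A_{p,x-1}>A_{p,x}$.

If $p=y$, the area of $(x-1,y]$ is at least $(1-\varepsilon)(1+2\varepsilon)$, while that of $(x+1,y]$ is at most $1+\varepsilon^2$. By (5), $A_{y,x-1}>A_{y,x+1}$.

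*Case 2: $X$ is a pit and $Y$ is the single tower $p$.* Column $p-1$ has area $4$. A column $1\le j\le p-2$ has area $\frac23(4+w)$, where $w$ is the width of $(j,p-1]$. If that interval contains a tower, then $w\ge4$ and the area exceeds $5$. Otherwise $w<1.2$ and the area is below $3.5$. By (5), the rank of column $p-1$ in row $p$ does not depend on $(x,y)$.

Apart from the entry $(y,x)$, the finite entries of each row are therefore strictly decreasing, except that the last one in a tower row has another fixed rank. Hence one fixed table gives the outcome of every comparison that avoids $(y,x)$, for all members of the family.

**Counting.** Fix the random bits and run the routine against this table, stopping it if it is about to exceed its budget. It touches at most $T$ entries and selects fewer than $N$. If $(y,x)$ is not among these entries, the run on member $(x,y)$ is identical and has $J(y)\ne x$. So the construction succeeds on at most $T+N$ members. Averaging over the random bits completes the proof. ∎

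## Appendix B. Proof for Theorem 2

**Hidden intervals.** Put $b=\lfloor N/(8m)\rfloor\ge N/(16m)$. For $t=1,\dots,m$, let $o_t=4b(t-1)$. The *candidates of block $t$* are the intervals $(i,p]$ with
$$o_t\le i<o_t+2b<p<o_t+4b,\qquad p\text{ odd}.$$
Each block has $Q=2b^2\ge N^2/(128m^2)$ candidates, and any two of them overlap. Choose one *hidden interval* per block, independently and uniformly. The hidden intervals lie in $(0,N/2-1]$, and consecutive ones are separated by at least one segment.

**Masses.** Assign increasing positive integer ranks $\kappa_u$ to segments $1,\dots,N-1$ in three rounds.

1. Give distinct ranks to the segments outside the hidden intervals.
2. For each hidden interval, give one new rank to both its first and its last segment.
3. Give distinct new ranks to the remaining segments.

If the least rank in an interval occurs twice, the interval contains both ends of a hidden interval and no segment from round 1. It therefore equals that hidden interval. Conversely, the least rank in each hidden interval occurs twice.

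For a small $\eta>0$, set
$$g_u=\eta^{\kappa_u},\qquad h_u=g_u2^{-\lambda/g_u}\qquad(u<N),$$
and give the remaining mass of each kind to segment $N$.

Consider an interval that ends before $N$. Suppose its least rank occurs $\nu$ times, on segments with masses $(g,h)$. Every other segment in it has masses at most $(\eta g,\eta h)$. Its total masses are thus $g(\nu+o(1))$ and $h(\nu+o(1))$ as $\eta\to0$, and its cost tends to $\nu\lambda$. For an interval ending at $N$, both masses tend to one. Hence
$$d(i,p)\longrightarrow\begin{cases}2\lambda&((i,p]\text{ is hidden}),\\0&(p=N),\\\lambda&(\text{otherwise}).\end{cases} \tag{7}$$
The family is finite, so for small $\eta$ every query returns exactly its limit in (7).

**The measure $\delta_{\max}$.** Hidden intervals end at odd rows. By (7), $\Delta(p,p')\le o(1)$ when both rows are even, and $\Delta(p,p')\le\lambda+o(1)$ when exactly one is odd. Only the first row of a chain defining $\delta(p)$ can be odd. Thus $\delta_{\max}\le\lambda+o(1)$.

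**The error.** A partition with $j$ hidden intervals among its regions has value $(k-1+j)\lambda+o(1)$. Some partition has $j=m$: the hidden intervals need at most $2m\le k-1$ cuts, and the other cuts can be placed in $[N/2,N-1]$. The error is therefore $(m-j)\lambda+o(1)$.

A query reveals only whether its interval is hidden. Regard each query to a candidate, and then each candidate in the output, as a guess. There are at most $T+m\le2T$ guesses.

Fix the random bits and the hidden intervals of all blocks except block $t$. Until the first hit in block $t$, the sequence of guesses in that block is fixed. For any $\theta>0$, the probability of a hit within its first $\theta Q$ guesses is thus at most $\theta$. In every run, at most $2T/(\theta Q)$ blocks receive more than $\theta Q$ guesses. Taking $\theta=\sqrt{2T/(mQ)}$ gives
$$\mathbb E[j]\le m\theta+\frac{2T}{\theta Q}=2\sqrt{\frac{2Tm}{Q}}\le\frac{32m\sqrt{mT}}{N}.$$
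The theorem follows for sufficiently small $\eta$. ∎

## Appendix C. Proof for Theorem 4

It suffices to show that SMAWK has row error at most $\delta_{\max}+\delta_{\mathrm{sum}}$.

For columns $i<i'$ and rows $p<p'$, we have
$$A_{p',i}+A_{p,i'}\le A_{p,i}+A_{p',i'}+\Delta(p,p').$$
Indeed, if the left side is finite, then all four entries are finite and the column offsets cancel. This gives two rules, valid for every real $x$.

- **Forward rule.** If $A_{p,i'}$ is finite and $A_{p,i}\le A_{p,i'}+x$, then $A_{p',i}\le A_{p',i'}+x+\Delta(p,p')$.
- **Backward rule.** If $A_{p',i'}\le A_{p',i}+x$, then $A_{p,i'}\le A_{p,i}+x+\Delta(p,p')$.

Note also that a column that is finite in one row is finite in all later rows.

**Lemma 1.** *For every $p\in\mathcal R_\ell$ and $i\in\mathcal C_{\ell-1}$, some $i'\in\mathcal C_\ell$ satisfies $A_{p,i}\le A_{p,i'}+\Gamma_\ell$.*

*Proof.* Let $p_1<\dots<p_w$ be the rows of $\mathcal R_\ell$, with $p=p_s$. Write $\Delta_t=\Delta(p_t,p_{t+1})$.

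We first claim that if a column $i$ is popped from slot $u$, then there is a survivor $i'>i$, finite in row $p_u$, with
$$A_{p_u,i}\le A_{p_u,i'}+\sum_{t<u}\Delta_t .$$
We use induction on columns from right to left. Let $j$ pop $i$. Then $A_{p_u,i}<A_{p_u,j}$, and $j$ enters a slot $u'\le u$. If $j$ survives, take $i'=j$. Otherwise apply the claim to $j$, and carry the resulting inequality from $p_{u'}$ to $p_u$ by the forward rule.

Applying the forward rule again, every column that ever occupies a slot $u\le s$ exceeds some survivor in row $p_s$ by at most $\sum_{t<s}\Delta_t$.

Now suppose that $i$ enters a slot $u>s$, or is discarded, in which case put $u=w+1$. Let $j_1<\dots<j_{u-1}$ be the stack below it, and put $j_u=i$. The stack satisfies $A_{p_t,j_{t+1}}\le A_{p_t,j_t}$ for $t<u$. Starting at $t=u-1$ and alternating these inequalities with the backward rule, we obtain
$$A_{p_s,i}\le A_{p_s,j_s}+\sum_{s\le t<u-1}\Delta_t .$$
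The previous paragraph applies to $j_s$. The two sums total at most $\Gamma_\ell$. ∎

For the interpolation phase, we adapt the induction of [12]. We show that
$$A_{p,i}\le A_{p,J(p)}+\delta(p)+\sum_{\ell'>\ell}\Gamma_{\ell'}\qquad(p\in\mathcal R_\ell,\ i\in\mathcal C_\ell) \tag{8}$$
by downward induction on $\ell$.

For $p\in\mathcal R_{\ell+1}$, inequality (8) follows from Lemma 1 and the induction hypothesis. Let $p\in\mathcal R_\ell\setminus\mathcal R_{\ell+1}$.

- If $J(p^-)\le i\le J(p^+)$, then $A_{p,i}\le A_{p,J(p)}$.
- If $i>J(p^+)$, apply the backward rule to (8) for $p^+$, and use $A_{p,J(p^+)}\le A_{p,J(p)}$.
- If $i<J(p^-)$, apply the forward rule to (8) for $p^-$ in the same way.

The last case needs $A_{p^-,J(p^-)}$ to be finite. By Lemma 1 and (8) for $p^-$, this holds whenever row $p^-$ has a finite entry. A row with no finite entry is preceded only by such rows. Column $0$ then survives every level containing that row, and the leftmost rule gives it $J=0$. So the last case cannot arise from such a row.

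Taking $\ell=0$ in (8) and applying Lemma 1 once more proves the theorem. ∎

Without the reduction phase, the $\Gamma$ terms disappear. This recovers the row error bound $\delta_{\max}$ for monotone maxima, for an arbitrary cost function.

## Appendix D. Proof for Theorem 5

In this appendix, $\phi(g,h)=g\ln(g/h)$ and masses are not normalized. Normalizing and changing the base multiplies $d$ by a positive constant and adds a multiple of the interval's key mass. The added term is constant within each row of layer $2$, is constant over partitions, and cancels in $\Delta$. It therefore does not affect the theorem.

### D.1 The first-order matrix

Put $a=N/4$, $z=N/2$ and $m=\lfloor n/3\rfloor-1$. Let $\eta=10^{-3}$ and $S=10^4$. A number $M\ge100$ will be chosen large in terms of $N$. After that, $\varepsilon>0$ will be chosen sufficiently small.

Let $b_t=a/2^{2t-1}$ for $1\le t\le m+1$. Note that $b_{m+1}\ge2^m\ge m+1$. Divide columns $1,\dots,a/2$ into blocks
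$$K_t=\{b_{t+1}+1,\dots,b_t\}\quad(1\le t\le m),\qquad K_{m+1}=\{1,\dots,b_{m+1}\}.$$
Write the next $a/2$ columns as $e_t=a/2+t$, for $1\le t\le a/2$.

For $a<p<N$ and $1\le j\le a$, define
$$B_{p,j}=\alpha_j+u_p\ln\rho_j-v_p\rho_j ,$$
with row parameters
$$(u_p,v_p)=\begin{cases}\dfrac{p-a-1}{N^2}\,(1,1)&(a<p<z),\\[6pt](30,15)+(p-z)S\,(1,1/M)&(z\le p<N).\end{cases}$$
We now choose the $\alpha_j$ and a strictly increasing sequence $\rho_j$.

*Right columns.* Set $\alpha_{e_t}=-t$ and $\rho_{e_1}=3$. With $y(\rho)=\ln\rho-\rho/M$, require
$$y(\rho_{e_{t+1}})-y(\rho_{e_t})=2\cdot4^{-t}/S .$$
Since $y'>0.3$ on $[3,3+\eta]$, all these values can be taken in that interval.

*Left columns.* Take $\rho_j\in[2-\eta,2]$, and write $x_j=\rho_j-\ln\rho_j$, which increases with $j$. Set $\alpha_j=-t-2$ for $j\in K_t$, except that $\alpha_{b_t}=-t-2+\beta_t$ for $t\le m$. We require
$$v_{z-2\cdot4^t}\,(x_{b_t}-x_j)<\beta_t<v_{z-4^t}\,(x_{b_t}-x_j)\qquad(j\in K_t\setminus\{b_t\}). \tag{9}$$
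To satisfy (9), first fix the values $\rho_{b_t}$. Then cluster the other values of $K_t$ tightly around a point strictly between $\rho_{b_{t+1}}$ and $\rho_{b_t}$. Since $v_{z-2\cdot4^t}<v_{z-4^t}$, a suitable $\beta_t\in(0,\eta)$ exists.

In rows $a<p<z$, we have $|B_{p,j}-\alpha_j|<\eta$. In row $z$, the function $30\ln\rho-15\rho$ varies by less than $0.01$ on each of the two ranges of $\rho$. Its value at $2$ exceeds its value at $3$ by
$$15-30\ln1.5\in(2.83,2.84).$$

Say that one column *beats* another in a row if its entry is strictly larger. The matrix $B$ has the following properties, where $t\le m$ in (P1)–(P4).

- **(P1)** In rows $a+1<p<z$, the entries of $K_t\setminus\{b_t\}$ strictly decrease.
- **(P2)** Column $b_t-1$ beats $b_t$ in row $z-4^t$. In every row $p>a$ of $\mathcal R_{2t+1}$, column $b_t$ beats the rest of $K_t$.
- **(P3)** Column $b_t$ beats $e_t$ and $e_{t+1}$ in row $z$. Column $e_{t+1}$ beats $b_t$ in rows $a<p<z$.
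- **(P4)** Column $e_{t+1}$ beats $e_t$ in row $z+4^t$.
- **(P5)** For every $t$, column $e_t$ beats all later right columns in rows $a<p\le z+4^{t-1}$.
- **(P6)** $B_{z,e_1}-B_{z,j}>m-1$ for all $j\in K_{m+1}\cup\{e_t:t>m\}$.

Property (P1) holds because $B_{p,j}=\alpha_j-v_px_j$ in those rows. For $p<z$, property (P2) follows from (9). For $p\ge z$, we have $u_p\ge2v_p$, so $u_p\ln\rho-v_p\rho$ is nondecreasing on $(0,2]$. This gives the rest of (P2).

Properties (P3) and (P6), and (P5) for $p<z$, follow from the numerical estimates above. Finally, for $p\ge z$, the difference $B_{p,e_{t+1}}-B_{p,e_t}$ is within $0.01$ of $-1+2(p-z)4^{-t}$. This gives (P4) and the rest of (P5).

### D.2 Realization by a distribution

Consider the curve
$$\Psi(g,h):=\phi(g,h)+\phi(1-g,1-h)=\tfrac12,\qquad0<g<h<1 .$$
At a point of this curve, put $\sigma=g/h$ and $\rho=(1-g)/(1-h)$. Then $\sigma<1<\rho$ and
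$$\nabla\Psi=(\ln\sigma-\ln\rho,\ \rho-\sigma).$$
For fixed $h$, the function $\Psi$ decreases from $-\ln(1-h)$ to $0$ as $g$ goes from $0$ to $h$. The curve is therefore the graph of a function $g(h)$ over an interval, with slope
$$\frac{\rho-\sigma}{\ln\rho-\ln\sigma}\in(\sigma,\rho). \tag{10}$$
This function is strictly convex, because the Hessian of $\Psi$ is positive definite when $\sigma\ne\rho$. By (10), $\rho$ strictly increases along the curve.

Every $\rho\in[2-\eta,3+\eta]$ occurs on the curve. Indeed, along the line of ratio $\rho$ from $(1,1)$ to the boundary $g=0$, the function $\Psi$ goes from $0$ to $\ln\rho>1/2$.

Let $Q_j$ be the point with $\rho=\rho_j$. By strict convexity and (10), the sequence $(0,0),Q_1,\dots,Q_a,(1,1)$ has positive increments with strictly increasing ratios.

Choose vectors $\nu_j$ with $\nabla\Psi(Q_j)\cdot\nu_j=1$. Define the distribution by its prefix masses $P_0=(0,0)$ and
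$$P_j=Q_j+\varepsilon\alpha_j\nu_j\quad(1\le j\le a),$$
$$P_p=(1,1)+\varepsilon(u_p,v_p)\quad(a<p<N),\qquad P_N=P_{N-1}+(1,1/M).$$

For small $\varepsilon$, the ratios of segments $1,\dots,a+1$ strictly increase and end near $3$. Segments $a+2,\dots,z-1$ have ratio $1$, segment $z$ has ratio in $(2,2.1)$, and all later segments have ratio $M$. So there is exactly one descent.

For $1\le j\le a<p$, Taylor expansion gives
$$A_{p,j}=\phi(P_j)+\phi(P_p-P_j)=\tfrac12+\varepsilon u_p+\varepsilon B_{p,j}+o(\varepsilon). \tag{11}$$
Thus (P1)–(P5) hold for $A$ when $\varepsilon$ is small. Two further properties hold.

- **(P7)** A column $j>a$ never beats a column in $\{1,\dots,a\}$. Its finite entries tend to $0$, whereas those in (11) tend to $1/2$.
- **(P8)** In each row $p\le a$, the finite entries strictly decrease. At $\varepsilon=0$, columns $1,\dots,a$ tie in row $a+1$, so this follows from the strict form of (3). It persists for small $\varepsilon$.

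### D.3 The violations are small

All intervals inside $(0,z]$ have ratios in $[\sigma_0,4]$, for an absolute constant $\sigma_0>0$. On the cone of vectors with these ratios, $\phi$ is $C_0$-Lipschitz in the $\ell_1$ norm, with $C_0$ absolute.

For $p\le a$, equation (3) gives $\Delta(p,p+1)=0$. For $a<p<z$, the Lipschitz bound gives $\Delta(p,p+1)\le2C_0\|P_{p+1}-P_p\|_1$. Hence
$$\sum_{a<p<z-1}\Delta(p,p+1)\le\frac{C_0\varepsilon}{N},\qquad\Delta(z-1,z)\le90C_0\varepsilon .$$

For $z\le p<N-1$, let $X=(i,i']$ with $i<i'$, let $Y=(i',p]$, and let $Z$ be segment $p+1$. This segment has the largest ratio, $M$. By (3), $\Phi\le0$ whenever $r(X)\le r(Y)$. That inequality holds in each of the following cases.

- If $i'\le a$, it holds strictly in the limit $\varepsilon\to0$.
- If $i'\ge z$, then $r(Y)=M$.
- If $a<i'<z<p$, then $r(Y)\ge S/(15+S/M)>4\ge r(X)$.

The only remaining case is $a<i'<p=z$. Here $\|Y\|_1\le45\varepsilon$, and subadditivity of $\phi$ gives
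$$\Phi\le\phi(X)+\phi(Y)-\phi(X+Y)\le90C_0\varepsilon .$$
Thus $\Delta(z,z+1)\le90C_0\varepsilon$, and $\Delta(p,p+1)=0$ for $p>z$.

By (2), every $\Gamma_\ell$ is at most $181C_0\varepsilon$.

Now consider a chain defining $\delta(p)$. A pair in the chain that spans the step $(z-1,z)$ or $(z,z+1)$ must have $z$ as an endpoint. After visiting $z$, the chain ends at $0$ or $N$ at no cost. So at most one pair pays for one of these two steps. All other steps cost each of its at most $n$ pairs no more than $C_0\varepsilon/N$. Therefore
$$\delta_{\max}\le91C_0\varepsilon,\qquad\delta_{\mathrm{sum}}\le181C_0n\varepsilon . \tag{12}$$

### D.4 The run of SMAWK

We claim that, for $1\le t\le m+1$,
$$\mathcal C_{2t-1}\ \text{begins with}\ 1,2,\dots,b_t,\ e_t,\dots,e_{m+1}. \tag{13}$$

*Levels $0$ and $1$.* Level $0$ removes nothing, since each incoming column is $-\infty$ in the row where it is compared. At level $1$, column $1$ pops column $0$. From then on, (P8) prevents any pop in a row $p\le a$.

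Columns $1,\dots,a/2$ therefore occupy rows $2,4,\dots,a$. Columns $e_1,\dots,e_{m+1}$ take the next slots, whose rows are at most $z$. They remain there by (P5) and (P7). This proves (13) for $t=1$.

Now assume (13) for some $t\le m$.

*Level $2t$.* The row spacing is $4^t$, and $b_t4^t=z$. The first $b_t/2$ columns occupy the rows up to $a$. The next $b_t/2$ columns belong to $K_t$. By (P1) and (P2), they are pushed without any pop, so $b_t$ occupies row $z$.

By (P3), $e_t$ is pushed at row $z+4^t$. Then $e_{t+1}$ pops it by (P4), and stops above $b_t$ by (P3). For $1\le s\le m+1-t$, column $e_{t+s}$ occupies row $z+s4^t$. This row is below $N$ and at most $z+4^{t+s-1}$. By (P5) and (P7), none of these columns is popped. So $\mathcal C_{2t}$ begins with $1,\dots,b_t,e_{t+1},\dots,e_{m+1}$.

*Level $2t+1$.* Columns $1,\dots,b_{t+1}$ occupy the rows up to $a$. When $b_t$ arrives, all columns above them belong to $K_t$. By (P2), it pops all of these and takes row $a+2^{2t+1}<z$. There, $e_{t+1}$ pops it by (P3).

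Columns $e_{t+1},\dots,e_{m+1}$ now occupy rows at most $a+m2^{2m+1}<z$. They remain by (P5) and (P7). This proves (13) for $t+1$.

Since $J(z)\in\mathcal C_{n-1}\subseteq\mathcal C_{2m+1}$, the column $J(z)$ lies in $K_{m+1}$, equals some $e_t$ with $t>m$, or exceeds $a$. By (P6), (11) and the limit in (P7),
$$D_2[z]\le\max_jA_{z,j}-(m-1)\varepsilon . \tag{14}$$

### D.5 The last cut cannot repair the error

Let $V(j,p)$ be the value of the partition with internal cuts $j<p$. Put $V^*=\max_jV(j,z)$. As $\varepsilon\to0$, we have $V^*\to\frac12+\ln M$.

If $j>a$, then $V(j,p)\to\ln M$. If $p\le a$, the last region contains segment $a+1$, whose non-key mass is bounded below by an absolute constant. The limit of $V(j,p)$ is then bounded above independently of $M$. For large $M$, both kinds of partition fall short of $V^*$ by a positive constant.

For $j\le a<p$, expand $d(p,N)$ at $(1,1/M)$ and use (11). Up to a term independent of $j$ and $p$,
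$$V(j,p)=\varepsilon\Bigl(\alpha_j-u_p\ln\frac{M}{\rho_j}+v_p(M-\rho_j)\Bigr)+o(\varepsilon).$$
Replacing $p<z$ by $z$ increases the bracket by at least $14(M-4)-30\ln M$. Replacing $p>z$ by $z$ increases it by at least $S(\ln(M/4)-1)$. Choose $M$ so that both quantities exceed $m$.

For small $\varepsilon$, every partition with $p\ne z$ then has value at most $V^*-(m-1)\varepsilon$. By (14), so does the partition that SMAWK offers for $p=z$. The error of fast PLBF# is therefore at least
$$(m-1)\varepsilon=(\lfloor n/3\rfloor-2)\varepsilon\ge n\varepsilon/7 .$$
Together with (12), this proves the theorem. ∎
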